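# Faster Parallel Large Margin Learning from a Nearly Optimal Number of Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly a $\gamma$-margin halfspace can be learned in parallel when the learner is given essentially no more examples than the perceptron algorithm needs.

Our main result is a deterministic algorithm that learns a $\gamma$-margin halfspace over $n$ dimensions to error $\varepsilon$ from $\tilde O(1/(\varepsilon\gamma^2))$ examples, in time $\tilde O(\gamma^{-1/3})+O(\log n)$, on $n\cdot\mathrm{poly}(1/\gamma,1/\varepsilon)$ processors. The number of examples is optimal up to logarithmic factors. The time improves on the $\tilde O(\gamma^{-1})$ bound of Long and Servedio (2013) and on the $\tilde O(\gamma^{-2/3})$ bound of Karmarkar, O'Carroll and Sidford (2026). The algorithm reweights the sample so as to shrink several moments of the unknown margins at once. Its hypothesis is not a halfspace.

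We also give an explicit rate at which further examples reduce the time. For example, at constant accuracy $\tilde O(\gamma^{-5/2})$ examples suffice for time $\tilde O(\gamma^{-1/4})+O(\log n)$.

**Keywords:** PAC learning, parallel algorithms, large margin classification, sample complexity

## 1. Introduction

Learning a linear classifier from well-separated data is a basic task of machine learning. In its PAC formulation, an unknown unit vector $\mathbf w\in\mathbf R^n$ defines the target $f(\mathbf x)=\mathrm{sign}(\mathbf w\cdot\mathbf x)$. Points are drawn from an unknown distribution $\mathcal D$ on the Euclidean unit ball $\mathbf B_n$, and every point in its support satisfies $|\mathbf w\cdot\mathbf x|\ge\gamma$. Following Long and Servedio (2013), we call the pair $(f,\mathcal D)$ a *$\gamma$-margin halfspace*. The learner receives independent examples $(\mathbf x,f(\mathbf x))$. With probability $1-\delta$ it must produce a hypothesis whose error under $\mathcal D$ is at most $\varepsilon$.

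The perceptron algorithm does this with $O(1/(\varepsilon\gamma^2))$ examples for constant $\delta$ (see Freund and Schapire, 1999). That many are necessary when $n\ge1/\gamma^2$. Indeed, $\lfloor1/\gamma^2\rfloor$ orthonormal vectors can be labeled arbitrarily with margin $\gamma$, so the lower bound of Ehrenfeucht et al. (1989) applies. However, the perceptron may make $1/\gamma^2$ updates, one after another.

**A motivating question: parallel speed at the perceptron's sample size.** Long and Servedio (2013) asked whether polynomially many processors can bring the time down to $\mathrm{poly}(\log n,\log(1/\gamma))$. Their main theorem achieves $\tilde O(1/\gamma)+O(\log n)$. At constant accuracy their algorithm draws only $\tilde O(1/\gamma^2)$ examples, so its speed has essentially no statistical cost. We ask how much further one can go on the same terms.

> **Question:** How fast can $\mathrm{poly}(n,1/\gamma)$ processors learn a $\gamma$-margin halfspace to accuracy $9/10$ from $\tilde O(1/\gamma^2)$ examples?

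As in their work, the machine is a CRCW PRAM, numerical precision must be paid for, and the hypothesis may have any form that can be evaluated efficiently in parallel. Machine words have length logarithmic in the number of processors. The coordinates of an example are presented in binary, and we read only a prefix of each. The notation $\tilde O$ hides factors polylogarithmic in $1/\gamma$, $1/\varepsilon$ and $1/\delta$.

### 1.1 Relevant Prior Results

Table 1 compares the bounds at constant accuracy and confidence.

| Algorithm | Examples | Processors | Parallel time |
|---|---|---|---|
| parallelized perceptron | $\tilde O(\gamma^{-2})$ | $\mathrm{poly}(n,1/\gamma)$ | $\tilde O(\gamma^{-2})+O(\log n)$ |
| Long and Servedio (2013) | $\tilde O(\gamma^{-2})$ | $n\cdot\mathrm{poly}(1/\gamma)$ | $\tilde O(\gamma^{-1})+O(\log n)$ |
| Karmarkar et al. (2026b) | $\tilde O(\gamma^{-2})$ | $\mathrm{poly}(n,1/\gamma)$ | $\gamma^{-2/3}\,\mathrm{polylog}(n/\gamma)$ |
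| this paper (Theorem 1) | $\tilde O(\gamma^{-2})$ | $n\cdot\mathrm{poly}(1/\gamma)$ | $\tilde O(\gamma^{-1/3})+O(\log n)$ |

Table 1: Parallel algorithms for learning a $\gamma$-margin halfspace.

Long and Servedio (2013) combine random projection, Nesterov's accelerated gradient method and boosting. They also prove that boosting a black-box weak learner with advantage $\gamma$ takes $\Omega(\log(1/\varepsilon)/\gamma^2)$ stages, however many calls are made in each stage.

The best earlier time bound that we know of is due to Karmarkar et al. (2026b, Theorem 1.2). Their randomized algorithm finds a hyperplane that separates a given sample with nearly maximum margin. It builds on the ball acceleration method of Carmon et al. (2020). The exponent $2/3$ is tight for deterministic algorithms that must find such a hyperplane using matrix-vector products with the data (see Karmarkar et al., 2026a, and the references there). Our algorithm lies outside that model, since it uses all inner products between examples and returns a nonlinear hypothesis. It also uses more total work than the algorithm of Karmarkar et al. (2026b).

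Several of our ingredients are known.

- Whitening a sample and removing outliers was used to learn halfspaces by Blum et al. (1998). Related preprocessing appears in the work of Klivans et al. (2009) and Diakonikolas et al. (2021).
- Blum et al. (1998) and Diakonikolas et al. (2019) build hypotheses from a sequence of partial classifiers.
- Our kernel is that of Shalev-Shwartz et al. (2011).
- Our optimization subroutine is a variant of the solver of Jambulapati and Tian (2023) for games between a box and a set of density matrices. That solver extends the area convexity method of Sherman (2017).
- Covering $[\gamma,1]$ by a geometric sequence of scales, with one more degree for each scale, is the idea behind Newman's (1964) rational approximation. Klivans et al. (2004) used such approximations in learning theory.

The new part of our argument is a potential function on the moments of the margins. It is paired with a filtering step whose hypotheses lie in a class that is statistically no more complex than the $\gamma$-margin halfspaces, up to logarithmic factors.

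### 1.2 Our Results

Both of our results come from one algorithm, run with different parameters.

#### 1.2.1 Nearly Optimal Sample Size

Theorem 1 gives time $\tilde O(\gamma^{-1/3})+O(\log n)$ from $\tilde O(1/(\varepsilon\gamma^2))$ examples. The core of the algorithm is a weak learner that runs in time $\tilde O(\gamma^{-1/3})$ and has advantage $\Omega(1/\log(1/\gamma))$. Because the advantage is so large, polylogarithmically many boosting stages suffice, and there is no conflict with the lower bound for boosting.

#### 1.2.2 Trading Examples for Time

Theorem 13 gives time $\tilde O(\gamma^{-c})+O(\log n)$ from $\tilde O(\gamma^{-\sigma(c)}/\varepsilon)$ examples, for an explicit function $\sigma(c)\le 1/(2c)+2c$. The number of processors is $n$ times a fixed polynomial in the number of examples.

| time exponent $c$ | $1/3$ | $1/4$ | $1/5$ | $1/7$ | $1/10$ |
|---|---|---|---|---|---|
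| sample exponent $\sigma(c)$ | $2$ | $5/2$ | $14/5$ | $26/7$ | $26/5$ |

Table 2: Some points on the tradeoff.

We do not settle whether polylogarithmic time is possible with polynomially many processors.

## 2. An Algorithm Based on Shrinking Moments

In this section we prove the following theorem.

**Theorem 1** *There is a deterministic parallel algorithm with the following guarantee. It is given $\gamma,\varepsilon,\delta\in(0,1/2]$ and*

$$m=O\!\left(\frac{\gamma^{-2}\log^7(1/\gamma)\log^3(1/(\gamma\varepsilon))+\log(1/\delta)}{\varepsilon}\right)$$

*independent labeled examples of a $\gamma$-margin halfspace over $\mathbf B_n$. It runs in time*

$$\gamma^{-1/3}\,\mathrm{polylog}(m)+O(\log n)$$

*on $n\cdot\mathrm{poly}(m)$ processors. With probability at least $1-\delta$, its hypothesis has error at most $\varepsilon$. The hypothesis can be evaluated in time $\mathrm{polylog}(m)+O(\log n)$ on $n\cdot\mathrm{poly}(m)$ processors.*

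When $\varepsilon$ or $\delta$ is extremely small, one may prefer the dependence on these parameters obtained by Long and Servedio (2013). Their Lemma 2, due to Freund (1995), starts from a learner with constant advantage and confidence that uses time $\mathcal T$ and $\mathcal P$ processors. It yields an $(\varepsilon,\delta)$-learner that uses $\mathrm{poly}(\mathcal P,1/\varepsilon,\log(1/\delta))$ processors and time

$$O\big(\mathcal T\log(1/\varepsilon)\,\mathrm{poly}(\log\log(1/\varepsilon))+\log\log(1/\delta)\big).$$

Applied to Theorem 1, this gives the time bound of their main theorem with the leading factor $1/\gamma$ replaced by $\gamma^{-1/3}$.

Here is an informal account of the proof. Give the examples weights, and let $\mu_k$ be the weighted $k$-th moment of the margins $y_i(\mathbf w\cdot\mathbf x_i)$. The algorithm cannot compute these moments. However, an odd moment is a correlation between the labels and a product of two polynomials, and all such correlations can be made small at once by bounding the norm of one matrix. For parameters $\eta$ and $\lambda$, about $1/\eta$ iterations produce new weights with

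$$\mu_1'\lesssim\eta\sqrt{(\mu_0+\lambda)(\mu_2+\lambda)},\qquad \mu_3'\lesssim\eta\sqrt{(\mu_2+\lambda)(\mu_4+\lambda)}.$$

They also produce a hypothesis whose advantage is proportional to the weight that was removed.

Since the margins lie in $[\gamma,1]$, the odd moments control the even ones:

$$\mu_0\le\mu_1/\gamma,\qquad \mu_2^2\le\mu_1\mu_3,\qquad \mu_4\le\mu_3.$$

For $\eta\approx\gamma^{1/3}$ and $\lambda\approx\gamma^{4/3}$, the two sets of inequalities force half of the weight to disappear within $O(\log(1/\gamma))$ repetitions. This gives a weak hypothesis with large advantage. The number of examples needed for it to generalize is about $1/(\eta^2\lambda)\approx\gamma^{-2}$.

Section 2.1 defines the algorithm in exact arithmetic, and Section 2.2 analyzes it on the sample. Section 2.3 deals with rounding, and Section 2.4 with generalization.

### 2.1 The Basic Algorithm

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm. For symmetric matrices, $\langle A,B\rangle=\mathrm{tr}(AB)$. We put

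$$\mathrm{clip}(z)=\max\{-1,\min\{1,z\}\},\qquad \mathrm{Gibbs}(Z)=e^Z/\mathrm{tr}\,e^Z.$$

The sample is $(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)$, and its margins are $t_i=y_i(\mathbf w\cdot\mathbf x_i)\in[\gamma,1]$.

**The parameters.** The analysis compares the $k$-th moment with a reference value $b_k$. The next definition lists what it needs from these values.

**Definition 2** *Let $\eta,\lambda\in(0,1]$ and let $j\ge1$ be an integer. Positive numbers $b_0,\dots,b_{2j}$ form a* ladder *for $(\eta,\lambda)$ if $b_0=1$, $b_1=\gamma$, and*

1. *$b_{2k}^2=b_{2k-1}b_{2k+1}$ for $1\le k<j$, and $b_{2j}\ge b_{2j-1}$;*
2. *$b_{2k+1}^2=\eta^2b_{2k}b_{2k+2}$ for $0\le k<j$;*
3. *$b_{2k}\ge2^{k+3}\lambda$ for $0\le k\le j$.*

For Theorem 1 we take $j=2$ and

$$\eta=\gamma^{1/3},\qquad\lambda=\gamma^{4/3}/32,\qquad(b_0,\dots,b_4)=(1,\ \gamma,\ \gamma^{4/3},\ \gamma^{5/3},\ \gamma^{4/3}).\tag{1}$$

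Substitution shows that this is a ladder.

In the rest of the section, $\eta$ and $\lambda$ are any integer powers of two for which a ladder exists. Set

$$D=\frac1{\eta^2\lambda},\qquad R=\frac4\eta,\qquad L=\lceil\log_2(4D)\rceil,\qquad\theta=\frac1{8L},$$

$$\beta=\frac1{32L^2},\qquad\Lambda=\frac R\beta,\qquad\zeta=\Big(\frac{\beta\lambda}{6R}\Big)^2.$$

Condition 3 gives $D\ge8$. We assume $m\ge D$, so all of these numbers and their reciprocals are at most $\mathrm{poly}(m)$.

**The features.** Let $\phi(\mathbf x)=(2^{-(k+1)/2}\mathbf x^{\otimes k})_{k\ge0}$, an element of the Hilbert space $\mathcal K=\bigoplus_{k\ge0}(\mathbf R^n)^{\otimes k}$. For $\mathbf x,\mathbf x'\in\mathbf B_n$ we have

$$\phi(\mathbf x)\cdot\phi(\mathbf x')=\frac1{2-\mathbf x\cdot\mathbf x'},\qquad\|\phi(\mathbf x)\|\le1.$$

The algorithm uses an $m$-dimensional version of these features. Let $G$ be the Gram matrix of $\phi(\mathbf x_1),\dots,\phi(\mathbf x_m)$. Let $S=(G+\zeta I)^{1/2}$, with columns $\mathbf s_1,\dots,\mathbf s_m$, and define

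$$\chi(\mathbf x)=S^{-1}\Big(\frac1{2-\mathbf x_i\cdot\mathbf x}\Big)_{i=1}^m.$$

**Lemma 3** *(a) There is a linear map $W:\mathcal K\to\mathbf R^m$ with $\|W\|\le1$ and $\chi=W\phi$.*

*(b) $\|\mathbf s_i-\chi(\mathbf x_i)\|\le\sqrt\zeta$ for every $i$.*

*(c) For every $k\ge0$ there is a $\mathbf v_k\in\mathbf R^m$ with $\|\mathbf v_k\|^2\le2^{k+1}$ and $\mathbf v_k\cdot\mathbf s_i=(\mathbf w\cdot\mathbf x_i)^k$ for every $i$.*

**Proof:** Let $\mathbf e_i$ be the $i$-th standard basis vector. The vectors $(\phi(\mathbf x_i),\sqrt\zeta\,\mathbf e_i)\in\mathcal K\oplus\mathbf R^m$ have the same Gram matrix as the basis $\mathbf s_1,\dots,\mathbf s_m$. So the linear map $U$ that sends $\mathbf s_i$ to $(\phi(\mathbf x_i),\sqrt\zeta\,\mathbf e_i)$ is an isometry. Put $W\mathbf a=U^*(\mathbf a,\mathbf 0)$. Then $\|W\|\le1$, and $\mathbf s_i\cdot W\mathbf a=\phi(\mathbf x_i)\cdot\mathbf a$ for all $\mathbf a\in\mathcal K$.

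Taking $\mathbf a=\phi(\mathbf x)$ gives (a). Part (b) follows from $\mathbf s_i-\chi(\mathbf x_i)=U^*(\mathbf 0,\sqrt\zeta\,\mathbf e_i)$. For (c), take $\mathbf v_k=W\mathbf a$, where $\mathbf a$ is $2^{(k+1)/2}\mathbf w^{\otimes k}$ in the $k$-th summand and zero elsewhere. ■

**The game.** A *weight vector* is an $\omega\in[0,1]^m$ with $\sum_i\omega_i\le1$. Given one, define

$$P=\lambda I+\sum_i\omega_i\mathbf s_i\mathbf s_i^T,\qquad M_i=\omega_iP^{-1/2}\mathbf s_i\mathbf s_i^TP^{-1/2}.$$

Then $M_i\succeq0$ and $\sum_iM_i\preceq I$. Let $\mathcal Y$ be the set of positive semidefinite matrices $Y=\mathrm{diag}(Y_+,Y_-)$ of trace one, with two $m\times m$ blocks. For $\mathbf u\in[-1,1]^m$ and $Y\in\mathcal Y$, let

$$F(\mathbf u,Y)=\frac12\sum_i\omega_iu_i^2+R\sum_i(1-u_i)y_i\langle M_i,Y_+-Y_-\rangle.$$

We measure exact computations in *elementary steps*. One such step performs $\mathrm{poly}(m)$ operations in parallel on scalars and on matrices of order at most $2m$. The permitted operations are:

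- sums of $\mathrm{poly}(m)$ terms, and products of two factors;
- the minimum or maximum of two scalars;
- $Z\mapsto\mathrm{Gibbs}(Z)$ for symmetric $Z$;
- $X\mapsto X^{-1/2}$ for positive definite $X$.

Together with products, the last operation also provides square roots and reciprocals.

**Lemma 4** *For $\rho\in(0,1]$, a fixed sequence of $O((R/\rho)\log^2(mR/\rho))$ elementary steps computes $\mathbf u\in[-1,1]^m$ and $Y\in\mathcal Y$ from $(\omega_i,y_i,M_i)_{i\le m}$, such that*

$$\max_{Y'\in\mathcal Y}F(\mathbf u,Y')-\min_{\mathbf u'\in[-1,1]^m}F(\mathbf u',Y)\le\rho.$$

*All intermediate quantities have norm at most $\mathrm{poly}(m,R/\rho)$, and the only quantities inverted are scalars that are at least $1/m$.*

Apart from the quadratic term in $F$, this is a game of the kind solved by Jambulapati and Tian (2023). Appendix A gives a full proof of the form we need.

**The algorithm.** There are three levels.

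**Procedure Step$(\omega)$:**

- Compute $(\mathbf u,Y)$ by Lemma 4 with $\rho=\beta^2/2$.
- Set $Q_\pm=R\,P^{-1/2}Y_\pm P^{-1/2}$.
- Return the weight vector $\omega'_i=\omega_i(1-u_i^2)$ and the function
$$h(\mathbf x)=\mathrm{clip}\Big(\min\{\chi(\mathbf x)^TQ_+\chi(\mathbf x),\Lambda\}-\min\{\chi(\mathbf x)^TQ_-\chi(\mathbf x),\Lambda\}\Big).$$

**Procedure Weak$(\mathbf p)$**, for a probability vector $\mathbf p\in\mathbf R^m$:

- Set $\omega^0=\mathbf p$.
- For $r=0,\dots,L-1$, let $(\omega^{r+1},h_r)=\mathrm{Step}(\omega^r)$.
- Return
$$H=\frac1L\sum_{r=0}^{L-1}\pi_rh_r,\qquad\text{where }\ \pi_r=\prod_{r'<r}(1-h_{r'}^2).\tag{2}$$

**Algorithm $A_{\mathrm{mom}}$:**

- Set $T=\lceil4\theta^{-2}\ln m\rceil$.
- For $q=1,\dots,T$, let $H_q=\mathrm{Weak}(\mathbf p)$, where $p_i$ is proportional to $\exp(-\theta\sum_{q'<q}y_iH_{q'}(\mathbf x_i))$.
- Return $\bar H=\frac1T\sum_qH_q$. The prediction on $\mathbf x$ is the sign of $\bar H(\mathbf x)$.

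### 2.2 Margins on the Sample

We first show what one call to Step achieves. Since $P\succeq\lambda I$,

$$\|Q_\pm\|\le\mathrm{tr}\,Q_\pm\le R/\lambda.\tag{3}$$

**Lemma 5** *The vector $\mathbf u$ and the function $h$ computed by Step$(\omega)$ satisfy the following.*

*(a) For all $\mathbf v,\mathbf v'\in\mathbf R^m$,*

$$\sum_i\omega_i(1-u_i)y_i(\mathbf v\cdot\mathbf s_i)(\mathbf v'\cdot\mathbf s_i)\le\frac1R\sqrt{(\mathbf v^TP\mathbf v)(\mathbf v'^TP\mathbf v')}.$$

*(b) $\sum_i\omega_i|u_i-y_ih(\mathbf x_i)|\le4\beta$.*

*(c) $\sum_i\omega_iy_ih(\mathbf x_i)\ge\frac12\sum_i\omega_iu_i^2-4\beta$.*

**Proof:** Let $z_i=y_i\mathbf s_i^T(Q_+-Q_-)\mathbf s_i$. For the computed $Y$ and any $\mathbf u'$,

$$F(\mathbf u',Y)=\sum_i\omega_i\big(\tfrac12u_i'^2+(1-u_i')z_i\big).$$

This is minimized over the box at $o_i=\mathrm{clip}(z_i)$. Call the minimum $F^*$. Evaluating the maximum in Lemma 4 gives

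$$F(\mathbf u,Y)\le\frac12\sum_i\omega_iu_i^2+R\,\Big\|\sum_i(1-u_i)y_iM_i\Big\|\le F^*+\frac{\beta^2}2.\tag{4}$$

The all-ones vector shows that $F^*\le1/2$. Hence the norm in (4) is at most $1/R$. Applying this bound to the vectors $P^{1/2}\mathbf v$ and $P^{1/2}\mathbf v'$ proves (a).

By strong convexity, $F(\mathbf u,Y)-F^*\ge\frac12\sum_i\omega_i(u_i-o_i)^2$. With (4) and the Cauchy–Schwarz inequality, this gives

$$\sum_i\omega_i|u_i-o_i|\le\beta.\tag{5}$$

For each $i$, either $o_i=1$ or $z_i\le o_i$. Therefore

$$\tfrac12o_i^2+(1-o_i)z_i\le\tfrac12o_i^2+(1-o_i)o_i\le o_i.$$

So $F^*\le\sum_i\omega_io_i$, and (4) yields

$$\sum_i\omega_io_i\ge\frac12\sum_i\omega_iu_i^2-\beta.\tag{6}$$

It remains to compare $o_i$ with $y_ih(\mathbf x_i)$. We have

$$\sum_i\omega_i\mathbf s_i^T(Q_++Q_-)\mathbf s_i=R\,\Big\langle\sum_iM_i,\ Y_++Y_-\Big\rangle\le R.$$

So the indices with $\mathbf s_i^T(Q_++Q_-)\mathbf s_i>\Lambda$ have total weight at most $\beta$. Consider any other index $i$. By Lemma 3, $\|\chi(\mathbf x_i)\|\le1$ and $\|\mathbf s_i\|\le2$. By Lemma 3(b) and (3),

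$$|\chi(\mathbf x_i)^TQ_\pm\chi(\mathbf x_i)-\mathbf s_i^TQ_\pm\mathbf s_i|\le3\sqrt\zeta\,R/\lambda=\beta/2.$$

The maps $\min\{\cdot,\Lambda\}$ and clip are 1-Lipschitz, and clip is odd, so $|y_ih(\mathbf x_i)-o_i|\le\beta$. Summing over both kinds of index,

$$\sum_i\omega_i|y_ih(\mathbf x_i)-o_i|\le2\beta+\beta=3\beta.$$

Combining this with (5) and (6) proves (b) and (c). ■

Next we track the moments. Define

$$\mu_k(\omega)=\sum_i\omega_it_i^k,\qquad\Phi(\omega)=\max_{0\le k<j}\frac{\mu_{2k+1}(\omega)}{b_{2k+1}}.$$

The following lemma is the only place where the margin assumption is used.

**Lemma 6** *Every weight vector $\omega$ satisfies $\mu_0(\omega)\le\Phi(\omega)\le D$. If Step$(\omega)$ returns $\omega'$, then*

$$\Phi(\omega')\le\tfrac12\Phi(\omega)+\tfrac18.$$

**Proof:** Write $\mu_k=\mu_k(\omega)$ and $\Phi=\Phi(\omega)$. Conditions 2 and 3 of Definition 2 give $b_{2k+1}\ge\eta\lambda\ge1/D$. All moments are at most 1, so $\Phi\le D$.

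We claim that

$$\mu_{2k}\le\Phi\,b_{2k}\qquad(0\le k\le j).\tag{7}$$

- For $k=0$, the bound $t_i\ge\gamma$ gives $\mu_0\le\mu_1/\gamma\le\Phi$.
- For $1\le k<j$, the Cauchy–Schwarz inequality and condition 1 give $\mu_{2k}\le\sqrt{\mu_{2k-1}\mu_{2k+1}}\le\Phi b_{2k}$.
- For $k=j$, the bound $t_i\le1$ and condition 1 give $\mu_{2j}\le\mu_{2j-1}\le\Phi b_{2j}$.

Let $\mathbf v_k$ be as in Lemma 3(c). By (7) and condition 3,

$$\mathbf v_k^TP\mathbf v_k\le\mu_{2k}+2^{k+1}\lambda\le(\Phi+\tfrac14)\,b_{2k}\qquad(0\le k\le j).$$

Now fix $0\le k<j$. We have $y_i(\mathbf v_k\cdot\mathbf s_i)(\mathbf v_{k+1}\cdot\mathbf s_i)=t_i^{2k+1}\ge0$, and $1-u_i^2\le2(1-u_i)$. So Lemma 5(a) and condition 2 give

$$\mu_{2k+1}(\omega')\le2\sum_i\omega_i(1-u_i)t_i^{2k+1}\le\frac2R\,(\Phi+\tfrac14)\sqrt{b_{2k}b_{2k+2}}=\frac12\,(\Phi+\tfrac14)\,b_{2k+1}.$$

Dividing by $b_{2k+1}$ and maximizing over $k$ completes the proof. ■

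Thus the weight must decrease. We now convert the lost weight into advantage under the original distribution $\mathbf p$. The weights $\omega^r$ depend on the labels, but Lemma 5(b) lets us approximate them using the label-free functions $\pi_r$.

**Lemma 7** *For every probability vector $\mathbf p$, the function $H=\mathrm{Weak}(\mathbf p)$ takes values in $[-1,1]$ and satisfies $\sum_ip_iy_iH(\mathbf x_i)\ge\theta$.*

**Proof:** The range is clear from (2). By Lemma 6,

$$\mu_0(\omega^L)\le\Phi(\omega^L)\le\tfrac14+2^{-L}D\le\tfrac12.$$

Let $\Delta_r=\sum_i|\omega_i^r-p_i\pi_r(\mathbf x_i)|$, so that $\Delta_0=0$. Let $\mathbf u$ be the vector computed by Step$(\omega^r)$. Since $|u_i^2-h_r(\mathbf x_i)^2|\le2|u_i-y_ih_r(\mathbf x_i)|$, Lemma 5(b) gives

$$\Delta_{r+1}\le\Delta_r+\sum_i\omega_i^r\,|u_i^2-h_r(\mathbf x_i)^2|\le\Delta_r+8\beta.$$

Hence $\Delta_r\le8\beta r$. Also $\sum_i\omega_i^ru_i^2=\mu_0(\omega^r)-\mu_0(\omega^{r+1})$. So Lemma 5(c) gives

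$$\sum_ip_iy_i\pi_r(\mathbf x_i)h_r(\mathbf x_i)\ge\frac12\big(\mu_0(\omega^r)-\mu_0(\omega^{r+1})\big)-4\beta-8\beta r.$$

The sum of the right side over $r=0,\dots,L-1$ is at least $\frac14-4\beta L^2=\frac18$. Dividing by $L$ proves the lemma. ■

The outer level is analyzed by the usual argument for exponential weights (Freund and Schapire, 1997).

**Lemma 8** *$y_i\bar H(\mathbf x_i)\ge\theta/4$ for every $i$.*

**Proof:** Let $Z_q=\sum_i\exp(-\theta\sum_{q'\le q}y_iH_{q'}(\mathbf x_i))$, so that $Z_0=m$. By Hoeffding's lemma and Lemma 7, $Z_q\le Z_{q-1}e^{-\theta^2+\theta^2/2}$. Hence

$$\exp(-\theta Ty_i\bar H(\mathbf x_i))\le Z_T\le me^{-T\theta^2/2}.$$

It follows that $y_i\bar H(\mathbf x_i)\ge\theta/2-(\ln m)/(\theta T)\ge\theta/4$. ■

### 2.3 The Finite Precision Algorithm

We handle rounding in the same way as Long and Servedio (2013). Errors may grow exponentially with the number of steps, and we carry enough bits to absorb that growth.

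**Lemma 9** *In time $\eta^{-1}\mathrm{polylog}(m)+O(\log n)$, a PRAM with $n\cdot\mathrm{poly}(m)$ processors can construct a function $\hat H$ with $|\hat H(\mathbf x)-\bar H(\mathbf x)|\le\theta/8$ for all $\mathbf x\in\mathbf B_n$. With $n\cdot\mathrm{poly}(m)$ processors, $\hat H$ can be evaluated in time $\mathrm{polylog}(m)+O(\log n)$.*

**Proof:** Algorithm $A_{\mathrm{mom}}$ uses the points only through the inner products $\mathbf x_i\cdot\mathbf x_{i'}$. Once these are known, it is a sequence of

$$O\big(TL\cdot R\beta^{-2}\log^2m\big)=\eta^{-1}\mathrm{polylog}(m)$$

elementary steps, with no branching on the data. Given the inner products $\mathbf x_i\cdot\mathbf x$ and the stored matrices $S^{-1}$ and $Q_\pm$, a further $\mathrm{polylog}(m)$ elementary steps compute $\bar H(\mathbf x)$. We treat training followed by evaluation as one computation.

*Stability.* In the exact computation every quantity has norm at most $\mathrm{poly}(m)$. The data-dependent arguments of inverse square roots are the scalars $2-\mathbf x\cdot\mathbf x'\ge1$, the matrices $G+\zeta I\succeq\zeta I$ and $P\succeq\lambda I$, and the scalars in Lemma 4.

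So there is a perfect square $E=\mathrm{poly}(m)$ such that, within distance $1/E$ of the exact values, all arguments have norm at most $E$ and all arguments of inverse square roots have spectrum in $[1/E,E]$. We round symmetric matrices symmetrically. On this neighborhood we may use the expansions

$$e^Z=\sum_{k\ge0}\frac{Z^k}{k!},\qquad X^{-1/2}=E^{-1/2}\sum_{k\ge0}\binom{2k}k4^{-k}(I-X/E)^k.$$

Here $\|I-X/E\|\le1-E^{-2}$ and $\mathrm{tr}\,e^Z\ge e^{-E}$. Termwise differentiation shows that every elementary step is Lipschitz on the neighborhood, with constant at most $2^{\mathrm{poly}(m)}$.

Suppose that the inner products, and the result of each step, are computed to within $2^{-N}$. There are at most $\mathrm{poly}(m)$ steps. By induction, the accumulated error is at most $2^{-N}2^{\mathrm{poly}(m)}$ as long as the computation stays in the neighborhood. A suitable $N=\mathrm{poly}(m)$ keeps this below $\min\{1/E,\theta/8\}$ throughout.

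*Cost.* To reach accuracy $2^{-N}$, each of the two series needs $\mathrm{poly}(E,N)$ terms. The powers can be computed in parallel by repeated squaring, exactly, on rationals with $\mathrm{poly}(m)$ bits. Iterated addition, multiplication and division of such numbers take $\mathrm{polylog}(m)$ time on $\mathrm{poly}(m)$ processors (see Beame et al., 1986). Therefore each elementary step has this cost as well.

For the inner products, truncate each coordinate to $N+O(\log n)$ bits, which occupy $O(N)$ words. Multiply coordinatewise and add the products in a carry-save tree. This takes time $O(\log n)+\mathrm{polylog}(m)$ on $n\cdot\mathrm{poly}(m)$ processors. It is done once in training and once in each evaluation. ■

### 2.4 Application to Learning

The features $\chi$ and the matrices $P$ depend on the sample. We now place $\bar H$ in a small class that does not.

Let $\mathcal A$ be the class of functions $\mathbf x\mapsto\|A\phi(\mathbf x)\|$, where $A:\mathcal K\to\mathbf R^m$ is linear and $\|A\|_F^2\le R/\lambda$. For $\mathbf a=(a_{r,+},a_{r,-})_{0\le r<L}\in\mathbf R^{2L}$, let $\Gamma(\mathbf a)$ be the value of formula (2) when

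$$h_r=\mathrm{clip}\big(\min\{a_{r,+}^2,\Lambda\}-\min\{a_{r,-}^2,\Lambda\}\big).$$

Let $\mathcal F$ be the convex hull of the functions obtained by substituting $2L$ members of $\mathcal A$ into $\Gamma$.

By Lemma 3(a), $\chi(\mathbf x)^TQ_\pm\chi(\mathbf x)=\|Q_\pm^{1/2}W\phi(\mathbf x)\|^2$. By (3), $\|Q_\pm^{1/2}W\|_F^2\le R/\lambda$. Hence $\bar H\in\mathcal F$ for every sample.

Below, $\xi_i$ and $\xi_{ik}$ are independent uniform signs, and

$$\mathrm{Rad}_m(\mathcal F)=\sup_{\mathbf x_1,\dots,\mathbf x_m\in\mathbf B_n}\mathbf E\sup_{H\in\mathcal F}\frac1m\Big|\sum_i\xi_iH(\mathbf x_i)\Big|.$$

We use two known results.

**Lemma 10** *(a) (Maurer, 2016.) Let $\mathcal G$ be a class of functions with values in $\mathbf R^d$, and let $\Psi:\mathbf R^d\to\mathbf R$ be $\alpha$-Lipschitz in the Euclidean norm. For any points $\mathbf x_1,\dots,\mathbf x_m$,*

$$\mathbf E\sup_{g\in\mathcal G}\sum_i\xi_i\Psi(g(\mathbf x_i))\le\sqrt2\,\alpha\,\mathbf E\sup_{g\in\mathcal G}\sum_{i,k}\xi_{ik}\,g_k(\mathbf x_i).$$

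*(b) (Srebro et al., 2010, Theorem 1, in the case of zero empirical loss.) Let $\ell:\mathbf R\to[0,1]$ have an $\alpha$-Lipschitz derivative. With probability at least $1-\delta$ over $m$ independent examples, every $H\in\mathcal F$ with $\ell(y_iH(\mathbf x_i))=0$ for all $i$ satisfies*

$$\mathbf E_{\mathbf x\sim\mathcal D}\,\ell(f(\mathbf x)H(\mathbf x))=O\Big(\alpha\,\mathrm{Rad}_m(\mathcal F)^2\log^3m+\frac{\log(1/\delta)}m\Big),$$

*where the implied constant is absolute.*

**Lemma 11** $\mathrm{Rad}_m(\mathcal F)^2=O(DL^5/m)$.

**Proof:** Fix points $\mathbf x_1,\dots,\mathbf x_m$. We first treat $\mathcal A$. Let

$$X=\sup_{\|\mathbf v\|\le1}\sum_i\xi_i\,|\mathbf v\cdot\phi(\mathbf x_i)|.$$

Then $X\ge0$, and Lemma 10(a) with $d=1$ gives $\mathbf EX\le\sqrt2\,\mathbf E\|\sum_i\xi_i\phi(\mathbf x_i)\|\le\sqrt{2m}$.

Let $\mathbf z$ be a standard Gaussian vector in $\mathbf R^m$. Then $\|A\phi(\mathbf x)\|=\sqrt{\pi/2}\;\mathbf E_{\mathbf z}|A^*\mathbf z\cdot\phi(\mathbf x)|$, and $\mathbf E\|A^*\mathbf z\|\le\|A\|_F$. So for every $A$ and every choice of signs,

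$$\sum_i\xi_i\|A\phi(\mathbf x_i)\|\le\sqrt{\pi/2}\,\|A\|_F\,X.$$

Consequently

$$\mathbf E\sup_{a\in\mathcal A}\sum_i\xi_i\,a(\mathbf x_i)\le\sqrt{\pi mR/\lambda}.\tag{8}$$

Next we bound the Lipschitz constant of $\Gamma$. The map $a\mapsto\min\{a^2,\Lambda\}$ is $2\sqrt\Lambda$-Lipschitz. On $[-1,1]^L$, each partial derivative of (2) with respect to an $h_r$ has absolute value at most $(1+2(L-1))/L\le2$. So $\Gamma$ is $4\sqrt\Lambda$-Lipschitz in each coordinate, and $4\sqrt{2L\Lambda}$-Lipschitz in the Euclidean norm.

Exchanging $a_{r,+}$ and $a_{r,-}$ for all $r$ negates $\Gamma$, so the absolute value in the definition of $\mathrm{Rad}_m$ can be dropped. Taking a convex hull does not change the supremum. Lemma 10(a) and (8) now give

$$\mathrm{Rad}_m(\mathcal F)\le\frac1m\cdot\sqrt2\cdot4\sqrt{2L\Lambda}\cdot2L\sqrt{\pi mR/\lambda}.$$

The square of the right side is $O(L^3\Lambda R/(\lambda m))$. Finally, $\Lambda=32L^2R$ and $R^2/\lambda=16D$. ■

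**Proposition 12** *Let $\eta$ and $\lambda$ be integer powers of two for which a ladder exists, and let $D=1/(\eta^2\lambda)$. For all $\varepsilon,\delta\in(0,1/2]$ there is an*

$$m=O\!\left(\frac{D\log^7(D)\log^3(D/\varepsilon)+\log(1/\delta)}\varepsilon\right)$$

*such that, on $m$ examples, $\mathrm{sign}(\hat H)$ has error at most $\varepsilon$ with probability at least $1-\delta$. The time and processor bounds are those of Lemma 9. All implied constants and exponents are absolute.*

**Proof:** Let $\ell(z)=1$ for $z\le\theta/8$ and $\ell(z)=0$ for $z\ge\theta/4$. In between, let

$$\ell(z)=\tfrac12\big(1+\cos(\pi(8z/\theta-1))\big).$$

The derivative of $\ell$ is Lipschitz with constant $O(\theta^{-2})=O(L^2)$.

By Lemma 8, $\bar H$ has zero loss on the sample. By Lemma 9, $\mathrm{sign}(\hat H)$ can err at $\mathbf x$ only if $f(\mathbf x)\bar H(\mathbf x)\le\theta/8$, and there the loss of $\bar H$ is 1. So by Lemmas 10(b) and 11, with probability at least $1-\delta$ the error is

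$$O\!\left(\frac{DL^7\log^3m+\log(1/\delta)}m\right).$$

We have $L=O(\log D)$, and $(\log^3m)/m$ is decreasing for large $m$. Hence the error is at most $\varepsilon$ for the stated $m$, with a sufficiently large constant. ■

**Proof of Theorem 1:** A $\gamma$-margin halfspace also has every smaller margin. So we may decrease $\gamma$ by a factor of at most 8 and assume that it is a power of $1/8$. The parameters in (1) are then powers of two, with $\eta^{-1}=\gamma^{-1/3}$ and $D=32/\gamma^2$. Apply Proposition 12. ■

## 3. A Tradeoff Between Examples and Parallel Time

The ladder (1) uses only the first four moments. A longer ladder allows a larger $\eta$, and hence a faster algorithm. Its smallest value is lower, however, which increases $D$. Define

$$\sigma(c)=\max_{k\in\{1,2,\dots\}}\big(2k-2c(k^2-1)\big).$$

Then $\sigma(1/3)=2$, and maximizing over real $k$ shows that $\sigma(c)\le1/(2c)+2c$.

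**Theorem 13** *Fix a rational $c\in(0,1/3]$. Theorem 1 remains true with time $\gamma^{-c}\,\mathrm{polylog}(m)+O(\log n)$ and sample size*

$$m=O\!\left(\frac{\gamma^{-\sigma(c)}\log^7(1/\gamma)\log^3(1/(\gamma\varepsilon))+\log(1/\delta)}\varepsilon\right).$$

*Constant factors may depend on $c$, but the exponents in $\mathrm{polylog}(m)$ and in the processor bound $n\cdot\mathrm{poly}(m)$ do not.*

**Proof:** After decreasing $\gamma$ by a factor that is bounded in terms of $c$, we may assume that $\gamma$ and $\gamma^c$ are integer powers of two. Write $\sigma=\sigma(c)$ and set

$$j=\Big\lceil\frac1{2c}\Big\rceil,\qquad\eta=\gamma^c,\qquad\lambda=2^{-j-3}\gamma^{\sigma-2c},$$

$$b_{2k}=\gamma^{2k}\eta^{-2k^2},\qquad b_{2k+1}=\gamma^{2k+1}\eta^{-2k(k+1)}.$$

Then $\eta$ and $\lambda$ are powers of two, $b_0=1$ and $b_1=\gamma$. We check the three conditions of Definition 2.

1. For $k\ge1$, both $b_{2k}/b_{2k-1}$ and $b_{2k+1}/b_{2k}$ equal $\gamma\eta^{-2k}$. For $k=j$ this ratio is $\gamma^{1-2cj}\ge1$.
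2. For $k\ge0$, we have $b_{2k+1}/b_{2k}=\gamma\eta^{-2k}=\eta^2\,b_{2k+2}/b_{2k+1}$.
3. The inequality $2k-2ck^2\le\sigma-2c$ holds for $k\ge1$ by the definition of $\sigma$, and for $k=0$ because $\sigma\ge2$. Hence $b_{2k}\ge\gamma^{\sigma-2c}=2^{j+3}\lambda$.

So $b_0,\dots,b_{2j}$ is a ladder, and $D=2^{j+3}\gamma^{-\sigma}$. Proposition 12 completes the proof. ■

## 4. Conclusion

We have shown that $\gamma$-margin halfspaces can be learned in parallel time $\tilde O(\gamma^{-1/3})+O(\log n)$ from a nearly optimal number of examples. We do not know whether the exponent $1/3$ is best possible at this sample size. In our analysis the obstacle is statistical. For $c<1/3$, the term $k=2$ in $\sigma(c)$ exceeds 2, and this term is the cost of controlling the third moment of the margins. A cheaper way to control that moment would be a natural next step.

The question of Long and Servedio (2013), whether polylogarithmic time is possible with polynomially many processors, is not answered here. Since $\sigma(c)$ grows like $1/(2c)$, our parameters do not give subpolynomial time with any fixed polynomial number of processors.

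## Appendix A. Proof of Lemma 4

We apply the mirror prox method of Nemirovski (2004). The regularizer is of the type introduced by Sherman (2017) and Jambulapati et al. (2019), and extended to matrices by Jambulapati and Tian (2023). We analyze it through the relative Lipschitz condition of Cohen et al. (2021).

Define

$$A_i=y_i\,\mathrm{diag}(M_i,-M_i),\qquad C_i=\mathrm{diag}(M_i,M_i)+(\omega_i+1/m)I,\qquad\nu_i(Y)=\langle C_i,Y\rangle.$$

Then $-C_i\preceq A_i\preceq C_i$ and $\sum_iC_i\preceq3I$. For $Y\in\mathcal Y$ we have $\nu_i(Y)\ge\omega_i+1/m$. For $Y,Y'\in\mathcal Y$ put

$$\|\mathbf v\|_Y^2=\sum_i\nu_i(Y)v_i^2,\qquad d(Y,Y')=\|Y^{1/2}-Y'^{1/2}\|_F^2.$$

When $Y'\succ0$, let $\mathrm{KL}(Y\|Y')=\langle Y,\ln Y-\ln Y'\rangle$, with the convention $0\ln0=0$.

**Three inequalities.** Suppose that $\mathbf v\in[-2,2]^m$ and that $B_i$ are symmetric matrices with $-C_i\preceq B_i\preceq C_i$. We claim that

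$$\Big|\sum_iv_i\langle B_i,Y-Y'\rangle\Big|\le\tfrac14\|\mathbf v\|_Y^2+18\,d(Y,Y'),\tag{9}$$

$$\sum_i\Big(\sqrt{\nu_i(Y)}-\sqrt{\nu_i(Y')}\Big)^2\le3\,d(Y,Y'),\tag{10}$$

$$d(Y,Y')\le\mathrm{KL}(Y\|Y').\tag{11}$$

Let $X=Y^{1/2}-Y'^{1/2}$ and $e_i=\|C_i^{1/2}X\|_F$. Then $\sum_ie_i^2\le3d(Y,Y')$. Since $\sqrt{\nu_i(Y)}=\|C_i^{1/2}Y^{1/2}\|_F$, the triangle inequality gives (10).

For (9), write $Y-Y'=Y^{1/2}X+XY^{1/2}-X^2$, and write $B_i=C_i^{1/2}J_iC_i^{1/2}$ with $\|J_i\|\le1$. The Cauchy–Schwarz inequality gives

$$|\langle B_i,Y-Y'\rangle|\le2e_i\sqrt{\nu_i(Y)}+e_i^2.$$

After multiplication by $|v_i|$, the right side is at most $\frac14\nu_i(Y)v_i^2+6e_i^2$. Summing over $i$ gives (9).

For (11), let $(\alpha_k)$ and $(\alpha'_l)$ be the eigenvalues of $Y$ and $Y'$. Let $p_{kl}$ be the squared inner product of the corresponding vectors in orthonormal eigenbases. Using $\alpha\ln(\alpha/\alpha')\ge2\alpha-2\sqrt{\alpha\alpha'}$, we get

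$$\mathrm{KL}(Y\|Y')=\sum_{k,l}p_{kl}\,\alpha_k\ln\frac{\alpha_k}{\alpha'_l}\ge2-2\langle Y^{1/2},Y'^{1/2}\rangle=d(Y,Y').$$

**The regularizer.** For $z=(\mathbf u,Y)$ in $\mathcal Z=[-1,1]^m\times\mathcal Y$, let

$$\psi(z)=\|\mathbf u\|_Y^2+72\,\mathrm{tr}(Y\ln Y).$$

For $Y\succ0$ and $z'=(\mathbf u',Y')$, let $V(z',z)=\psi(z')-\psi(z)-\langle\nabla\psi(z),z'-z\rangle$. Expanding gives

$$V(z',z)=\|\mathbf u'-\mathbf u\|_{Y'}^2+2\sum_iu_i(u_i'-u_i)\langle C_i,Y'-Y\rangle+72\,\mathrm{KL}(Y'\|Y).$$

Apply (9) with $v_i=u_i(u_i'-u_i)$ and the norm taken at $Y'$, and then apply (11). This yields

$$V(z',z)\ge\tfrac12\|\mathbf u'-\mathbf u\|_{Y'}^2+36\,d(Y,Y').$$

In particular $V\ge0$. Applying (9) with $v_i=(u_i'-u_i)^2/2$ gives

$$\|\mathbf u'-\mathbf u\|_Y^2\le\tfrac32\|\mathbf u'-\mathbf u\|_{Y'}^2+36\,d(Y,Y').$$

The last two displays imply

$$\tfrac12\max\{\|\mathbf u'-\mathbf u\|_Y^2,\ \|\mathbf u'-\mathbf u\|_{Y'}^2\}+18\,d(Y,Y')\le2V(z',z).\tag{12}$$

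The gradient operator of the game $F/R$ is

$$g(z)=\Big(\big(\omega_iu_i/R-\langle A_i,Y\rangle\big)_{i\le m},\ -\sum_i(1-u_i)A_i\Big).$$

For three points $z,z',z''$ with positive definite matrix parts,

$$\begin{aligned}\langle g(z')-g(z),z'-z''\rangle={}&\frac1R\sum_i\omega_i(u_i'-u_i)(u_i'-u_i'')\\&-\sum_i(u_i'-u_i'')\langle A_i,Y'-Y\rangle+\sum_i(u_i'-u_i)\langle A_i,Y'-Y''\rangle.\end{aligned}$$

Since $R\ge2$ and $\omega_i\le\nu_i(Y')$, the first term is at most $\frac14\|\mathbf u'-\mathbf u\|_{Y'}^2+\frac14\|\mathbf u'-\mathbf u''\|_{Y'}^2$. Bound the other two terms by (9), with the norm taken at $Y'$, and then use (12). The result is

$$\langle g(z')-g(z),z'-z''\rangle\le2V(z',z)+2V(z'',z').\tag{13}$$

**The proximal step.** We store each matrix iterate as $Y=\mathrm{Gibbs}(Z)$, with $Z$ symmetric and block diagonal. Thus $Z-\ln Y$ is a multiple of $I$.

Suppose we are given $z=(\mathbf u,Y)$, a tolerance $\tau\in(0,1]$, and a pair $s=(\mathbf a,B)$ with $B$ symmetric and block diagonal. We compute a point $\hat z=\mathrm{Prox}(z,s)$ such that

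$$\langle s+\nabla\psi(\hat z)-\nabla\psi(z),\ \hat z-z^*\rangle\le\tau\qquad\text{for all }z^*\in\mathcal Z.\tag{14}$$

Start with $\mathbf u^0=\mathbf 0$. For $q=1,\dots,J$, set

$$Z^q=Z-\frac1{72}\Big(B+\sum_i\big((u_i^{q-1})^2-u_i^2\big)C_i\Big),\qquad Y^q=\mathrm{Gibbs}(Z^q),$$

$$u_i^q=\mathrm{clip}\Big(\frac{2\nu_i(Y)u_i-a_i}{2\nu_i(Y^q)}\Big).$$

Return $\hat z=(\mathbf u^J,Y^J)$, together with $Z^J$.

For $q\ge2$, let $v_i^q=(u_i^q)^2-(u_i^{q-1})^2$ and $d_q=d(Y^q,Y^{q-1})$. As a function of $x=\sqrt{\nu_i(Y^q)}$, the number $(u_i^q)^2$ has the form $\min\{1,\kappa_i/x^4\}$, where $\kappa_i\ge0$ does not depend on $q$. For $x\le x'$, its values at $x$ and $x'$ differ by at most

$$1-(x/x')^4\le4(x'-x)/x'.$$

So (10) gives $\|\mathbf v^q\|_{Y^q}^2\le48\,d_q$.

The sum of $\mathrm{KL}(Y^{q+1}\|Y^q)$ and $\mathrm{KL}(Y^q\|Y^{q+1})$ is $\langle Y^{q+1}-Y^q,Z^{q+1}-Z^q\rangle$. Hence, by (11) and (9),

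$$144\,d_{q+1}\le-\sum_iv_i^q\langle C_i,Y^{q+1}-Y^q\rangle\le12\,d_q+18\,d_{q+1}.$$

Thus $d_{q+1}\le d_q/10$. Also $d_2\le2$.

Now consider the left side of (14). The vector coordinates contribute at most zero, because $u_i^J$ minimizes $(a_i-2\nu_i(Y)u_i)x+\nu_i(Y^J)x^2$ over $x\in[-1,1]$. The matrix part of $s+\nabla\psi(\hat z)-\nabla\psi(z)$ is $\sum_iv_i^JC_i$ plus a multiple of $I$. The multiple of $I$ contributes nothing, since all members of $\mathcal Y$ have trace one. So the left side of (14) is at most

$$6\max_i|v_i^J|\le6\sqrt m\,\|\mathbf v^J\|_{Y^J}\le6\sqrt{48\,m\,d_J}.$$

This is at most $\tau$ for some $J=O(\log(m/\tau))$ that can be fixed in advance. By the definition of $V$, inequality (14) can be rewritten as

$$\langle s,\hat z-z^*\rangle\le V(z^*,z)-V(z^*,\hat z)-V(\hat z,z)+\tau.\tag{15}$$

**The outer iteration.** Start at $z_0=(\mathbf 0,\mathrm{Gibbs}(0))$. For $k=0,\dots,K-1$, set

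$$z_k'=\mathrm{Prox}\big(z_k,\tfrac12g(z_k)\big),\qquad z_{k+1}=\mathrm{Prox}\big(z_k,\tfrac12g(z_k')\big).$$

Add (15) for the first step with comparison point $z_{k+1}$, (15) for the second step with an arbitrary $z^*=(\mathbf u^*,Y^*)$, and half of (13) for $(z_k,z_k',z_{k+1})$. This gives

$$\tfrac12\langle g(z_k'),z_k'-z^*\rangle\le V(z^*,z_k)-V(z^*,z_{k+1})+2\tau.$$

Moreover, $V(z^*,z_0)\le3+72\ln(2m)$.

Output the average $(\mathbf u,Y)$ of $z_0',\dots,z_{K-1}'$. Since $F$ is convex in its first argument and affine in its second,

$$F(\mathbf u,Y^*)-F(\mathbf u^*,Y)\le\frac RK\sum_k\langle g(z_k'),z_k'-z^*\rangle\le\frac{2R(3+72\ln(2m))}K+4R\tau.$$

The right side is at most $\rho$ for $\tau=\rho/(8R)$ and $K=\lceil4R(3+72\ln(2m))/\rho\rceil$.

The computation has $O(KJ)=O((R/\rho)\log^2(mR/\rho))$ elementary steps. In every proximal step $\|B\|\le1$, so $\|Z^q-Z\|\le4/72$. Hence all arguments of Gibbs have norm at most $K$, and all other quantities are at most $\mathrm{poly}(m,R/\rho)$. The only data-dependent divisors are the scalars $2\nu_i(Y^q)\ge1/m$. ■
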